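# $L_p$-Normalization Is a Minimax Rate-Optimal Gain Control for Symmetric Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar gain turns every $L_p$-spherically symmetric density into the only factorial member of its class, the $p$-generalized normal. Here, the contours of the density may be the spheres of any norm on $\mathbb R^n$ that is invariant under permutations and sign changes. We show that a gain which normalizes by an $L_p$-norm, with $p$ chosen according to the contours, always reduces the multi-information to $O((n/\log n)^{1/3})$. For some of these norms, no scalar gain achieves a smaller order. Normalizing by the norm that defines the contours can leave a multi-information of order $\sqrt n$.

*Key words:* radial factorization, divisive normalization, multi-information, symmetric norms, $p$-generalized normal distribution, log-concave distributions

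## 1 Introduction

By the theorem of [Kac(1939)], spherical symmetry and independence together force a distribution to be Gaussian. [Sinz et al.(2009)] proved the analogous statement for regular $L_p$-spherically symmetric densities, where the Gaussian is replaced by the $p$-generalized normal of [Goodman and Kotz(1973)]. Let $\mathcal F_p$ be the c.d.f. of the $L_p$-norm under that distribution, that is, of a variable whose $p$-th power is gamma distributed with shape $n/p$. If $X$ has an $L_p$-spherically symmetric density and $\mathcal F$ is the c.d.f. of $\|X\|_p$, then

$$x\mapsto \mathcal F_p^{-1}\big(\mathcal F(\|x\|_p)\big)\,\frac{x}{\|x\|_p}\tag{1}$$

makes the coordinates of $X$ independent. This map is called radial factorization. It serves as a model of contrast gain control and as a nonlinear alternative to Independent Component Analysis [Lyu and Simoncelli(2009), Sinz and Bethge(2009)].

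The contours of real data need not be $L_p$-spheres, so it is of interest how much redundancy a gain can remove when they are not. We consider all *symmetric* norms $\nu$, meaning norms invariant under permutations and sign changes of the coordinates. The direction $X/\nu(X)$ of a nonzero random vector is *$\nu$-uniform* if it has the same law as for a uniform point of the unit ball $B$ of $\nu$. If, in addition, $\nu(X)$ is independent of the direction, $X$ is *$\nu$-spherical* [Fernández et al.(1995)]. This holds for every density that is a function of $\nu(x)$.

A *gain control* multiplies $X$ by a positive scalar, which may be random and may depend on $X$ in any way. The redundancy of the output $Y$ is its multi-information $I(Y)$, the Kullback–Leibler divergence of its law from the product of its marginals. When the differential entropies are finite, $I(Y)=\sum_ih(Y_i)-h(Y)$.

Exact factorization was extended to $L_p$-nested contours by [Sinz and Bethge(2010)], using one gain for each inner node of a tree. Approximate independence of coordinates is known for $L_p$-spheres [Rachev and Rüschendorf(1991)], for Orlicz balls [Johnston and Prochno(2020), Barthe and Wolff(2021)] and for a family of Lorentz balls [Kabluchko et al.(2023)]. Smooth, strongly log-concave densities are compared with factorial ones in [Lacker et al.(2022)]. These results do not determine what the best single gain can achieve.

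Here, we answer this question up to a constant factor in the worst case over all symmetric norms. The redundancy left by the best gain has order

$$r_n=\Big(\frac{n}{\log n}\Big)^{1/3},$$

and normalization by an $L_p$-norm always suffices to get down to this order. The proof works with the spacings of the ordered coordinates. They were used for Lorentz balls by [Kabluchko et al.(2023)], and we combine them with a variance inequality of [Klartag(2013)].

## 2 Universality

Throughout, $c$ and $C$ are positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $I(\cdot\,;\cdot)$ for mutual information and set $\ell=\log n$ and $s=\lceil r_n\rceil$.

For $x\in\mathbb R^n$, let $x_1^*\ge\dots\ge x_n^*$ be the ordered absolute values, $x^*_{n+1}=0$, and $d_j(x)=x_j^*-x^*_{j+1}$. The map $x\mapsto d(x)\in\mathbb R_+^n$ is almost everywhere $2^nn!$-to-one with unit Jacobian, and

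$$\sum_{i\le k}x_i^*=\sum_j\min(j,k)\,d_j(x).$$

A *profile* is a sequence $0=W_0<W_1\le\dots\le W_n$ with nonincreasing increments. For a profile, $W_j/j$ is nonincreasing.

**Theorem 1** *For every $n\ge2$ and every symmetric norm $\nu$ on $\mathbb R^n$ there is a $p\in[1,n^{2/3}]$ with the following property. If a random vector $Y$ satisfies*

1. *$\Theta=Y/\nu(Y)$ is $\nu$-uniform,*
2. *$\|Y\|_p$ has c.d.f. $\mathcal F_p$,*

*then $I(Y)\le Cr_n+I(\|Y\|_p;\Theta)$.*

**PROOF.** We use three known facts.

**(A)** Linear images of log-concave laws are log-concave [Prékopa(1973)]. A real log-concave $V$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $P(|V-EV|>t\sigma)\lesssim e^{-t}$ [Lovász and Vempala(2007)]. Suppose also that $V\ge0$ has a nonincreasing density with value $\omega$ at $0$. Then the density is at most $\omega$ and the hazard rate is at least $\omega$, so $1/(2\omega)\le EV\le1/\omega$ and $EV^2\le2/\omega^2$.

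**(B)** Let $D$ have density $e^{-\varphi}$ on $\mathbb R_+^n$, with $\varphi$ convex and nondecreasing in each variable. Then $\operatorname{Var}\sum_ja_jD_j\le4\sum_ja_j^2ED_j^2$ for all real $a_j$. This is a case of Theorem 1.1 in [Klartag(2013)].

**(C)** If $\sum_{i\le k}x_i^*\le\sum_{i\le k}y_i^*$ for all $k$, then $\nu(x)\le\nu(y)$ [Fan(1951)]. Also, a subgradient $w$ of $\nu$ at a point $z_1>\dots>z_n>0$ satisfies $w_1\ge\dots\ge w_n\ge0$, as one sees by comparing $z$ with its images under transpositions and sign changes.

*Step 1: The joint entropy.* Let $1\le p\le n$. The norm $\|Y\|_p$ is a constant multiple of a variable $R$ such that $R^p$ is gamma distributed with shape $n/p$ and mean one. The constant does not affect $I(Y)$. We may assume $I(R;\Theta)<\infty$, so that $Y$ has a density.

In the coordinates $x=e^t\vartheta$ with $\nu(\vartheta)=1$, Lebesgue measure is $n|B|e^{nt}dt$ times the $\nu$-uniform law. Moreover, $\log\nu(Y)-\log R$ is a function of $\Theta$. By Stirling's inequality, the density of $\log R$ is at most $\sqrt{np}\le n$. Hence

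$$\begin{aligned}h(Y)&=\log(n|B|)+nE\log\nu(Y)+h(\log R)-I(R;\Theta)\\&\ge\log|B|+nE\log\nu(Y)-I(R;\Theta).\end{aligned}\tag{2}$$

For bounded $n$, take $p=1$ and $\|Y\|_1=R$, and scale $\nu$ so that $\|x\|_\infty\le\nu(x)\le\|x\|_1$. Then (2) and $E|Y_i|\le1$ prove the theorem. From now on, $n$ exceeds a large absolute constant.

*Step 2: A linear minorant.* We show that there is a profile $W$ with

$$\nu(x)\ge\sum_jW_jd_j(x)\quad\text{for all }x,\qquad |B|\ge e^{-Cn^{1/4}}\frac{2^n}{\prod_jW_j}.\tag{3}$$

Write $\nu(x)=\Phi(d(x))$. The function $\Phi$ is convex, homogeneous and nondecreasing in each variable. As in the factorization of [Lozanovskii(1969)], let $g\in(0,\infty)^n$ maximize $\sum_j\log g_j-\Phi(g)$, and put $W_j=1/g_j$. Homogeneity gives $\Phi(g)=n$. Optimality along the segment from $g$ to $d$ gives $\Phi(d)-n\ge\sum_j(W_jd_j-1)$, which is the first claim. The increments of $W$ thus form a subgradient of $\nu$ at the decreasing vector with spacings $g$. By (C), $W$ is a profile.

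By (C) again, $nB$ contains every $x$ whose spacings lie in

$$\mathcal P=\Big\{d\ge0:\ \sum_j\min(j,k)(d_j-g_j)\le0\ \text{ for all }k\Big\}.$$

Since $n!\,e^n\ge n^n$, it suffices to show $|\mathcal P|\ge e^{n-Cn^{1/4}}\prod_jg_j$.

Let $\xi_j$ be independent standard exponential variables. Put $\eta_j=\xi_j-1$, $\alpha_j=\frac12j^{-3/4}$ and $c_j=(1-\alpha_j)g_j/g_n\le n$. Split $\{1,\dots,n\}$ into consecutive blocks. The indices $j\le n^{1/5}$ are singletons, and a later block starting at $j$ has length $\lceil j^{4/5}\rceil$, except that the last may be shorter. There are at most $Cn^{1/5}$ blocks. For a block $J$, consider the conditions

$$\Big|\sum_{j\in J}\eta_j\Big|,\ \Big|\sum_{j\in J}c_j\eta_j\Big|,\ \Big|\sum_{j\in J}jc_j\eta_j\Big|\le n^{-3},\tag{4}$$

$$\Big|\sum_{j\in J}(k-j)_+c_j\eta_j\Big|\le\ell^2k^{6/5}g_k/g_n\quad\text{for all }k\in J.\tag{5}$$

Add an independent uniform point of $[-n^{-3},n^{-3}]^3$ to the three sums in (4). The result has a centered log-concave density $f$ with variances at most $n^5+1$. Jensen's inequality gives $\log f(0)\ge-h(f)\ge-C\ell$. Therefore (4) has probability $(2n^{-3})^3f(0)\ge n^{-C}$.

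Within a block, $g_j\le2g_k$. So each sum in (5) has standard deviation at most $Ck^{6/5}g_k/g_n$, and by (A) condition (5) fails with probability at most $Cne^{-c\ell^2}$. Since the blocks are independent, the event $\mathcal E$ that (4) and (5) hold in all blocks has probability at least $e^{-Cn^{1/5}\ell}$.

On a block that does not contain $k$, the function $j\mapsto\min(j,k)$ equals $j$ throughout or $k$ throughout. On the block containing $k$, write it as $k-(k-j)_+$. The sum in (5) vanishes for singletons. Hence, on $\mathcal E$,

$$\sum_j\min(j,k)c_j\eta_j\le\frac1n+\mathbf 1_{\{k>n^{1/5}\}}\ell^2k^{6/5}\frac{g_k}{g_n}\le\frac25k^{5/4}\frac{g_k}{g_n}\le\sum_j\min(j,k)\alpha_j\frac{g_j}{g_n}.$$

This says that $((1-\alpha_j)g_j\xi_j)_j\in\mathcal P$. On $\mathcal E$, the density of $\xi$ is at most $e^{1-n}$, so

$$|\mathcal P|\ge e^{n-1}P(\mathcal E)\prod_j(1-\alpha_j)g_j.$$

Together with $\sum_j\alpha_j\lesssim n^{1/4}$, this proves (3).

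*Step 3: The mean spacings.* Multiply $\Theta$ by an independent standard gamma variable of shape $n$. The resulting vector $X$ has density $e^{-\nu(x)}/(n!|B|)$. Put

$$Z=X^*,\qquad D=d(X),\qquad m=EZ,\qquad\gamma=ED.$$

By (3), the density of $D$ satisfies

$$\frac{2^n}{|B|}e^{-\Phi(d)}\le e^{Cn^{1/4}}\prod_jW_je^{-W_jd_j}.\tag{6}$$

Each $D_j$ has a nonincreasing log-concave density. Integration in $d_j$ shows that its value at $0$ is

$$\bar\omega_j=E\,\partial_j\Phi(D)=\sum_{i\le j}E\,\partial_i\nu(Z).$$

By (C), $\bar\omega$ is a profile. By (A), $1/(2\bar\omega_j)\le\gamma_j\le1/\bar\omega_j$ and $ED_j^2\le8\gamma_j^2$.

Let $\omega$ and $U$ be the profiles that agree with $\bar\omega$ and $W$, respectively, for $j\ge s$ and are linear on $0\le j\le s$. Then $\omega\le\bar\omega$, $U\le W$, and

$$\gamma_j\le\frac1{\omega_j},\qquad\gamma_j\ge\frac1{2\omega_k}\ \ (k\ge\max(j,s)),\qquad\gamma_k\ge\frac{j\gamma_j}{2k}\ \ (k\ge j).\tag{7}$$

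In particular, for $a\le j\le b$,

$$\gamma_j\le\frac b{j\omega_b},\qquad m_a-m_b\le\frac b{\omega_b}\Big(1+\log\frac ba\Big).\tag{8}$$

Define the symmetric norm $N(x)=\sum_jU_jd_j(x)$. By (3), $N\le\nu$. We also have

$$U_j\lesssim\omega_j\quad\text{for all }j,\qquad N(m)\ge n/2.\tag{9}$$

To see this, apply (6) and Jensen's inequality to $\exp(\frac12\sum_{j\le k}W_jD_j)$. For $k\ge s$ this gives $\sum_{j\le k}W_j\gamma_j\lesssim k$. By (7) and $W_j\ge jW_k/k$, the same sum is at least $kW_k/(4\omega_k)$. This proves the first claim for indices at least $s$, and linearity extends it to the others. The same argument for $\exp(-\sum_{j>s}W_jD_j)$ gives $N(m)\ge(n-s)\log2-Cn^{1/4}$.

*Step 4: A reference rank.* Put

$$\varepsilon_i=\frac{\sqrt i}{\omega_im_i}.$$

Let $\kappa$ minimize $\varepsilon_i$ over $s\le i\le n$, and write $\varepsilon=\varepsilon_\kappa$. Then

$$\varepsilon_i\ge\frac{\sqrt i}n,\qquad\varepsilon\le\frac8{\sqrt n},\qquad\varepsilon\lesssim\varepsilon_i\qquad(1\le i\le n).\tag{10}$$

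The first bound follows from $m_i\le n/\omega_i$. The second follows from $m_i\ge n/(8\omega_i)$ at $i=\lceil n/2\rceil$. For the third, we need only consider $i<s$. By (7), $m_s\ge s/(4\omega_s)$, so (8) gives $m_i\le m_s(5+4\log(s/i))$. Hence $\varepsilon_i/\varepsilon_s=\sqrt{s/i}\;m_s/m_i\ge c$.

Define

$$\tilde n=\frac n\ell,\qquad\psi(i)=\min\Big(i,\frac{\tilde n^2}i\Big)\le\tilde n,\qquad\beta_i=n^{1/10}+\sqrt{\frac{\tilde n}i}+\sqrt{\frac{\psi(i)}s}.$$

Since $\sqrt{\tilde n/s}\le s$, these numbers satisfy

$$\beta_i\le\beta_k\sqrt{\max(i/k,k/i)},\qquad\beta_k\lesssim s\ \ (k\ge s),\qquad\sum_{r\ge0:\,2^rs\le n}\beta_{2^rs}\lesssim s.\tag{11}$$

Let $\theta=Z_\kappa/m_\kappa$ and $A_i=Z_i/m_i-\theta$. The $A_i$ are centered linear functions of $D$. We claim that

$$\operatorname{Var}A_i\lesssim\varepsilon_i^2\beta_i.\tag{12}$$

For $a<b$, fact (B) and $\sum_{j\ge b}\gamma_j^2\le m_b/\omega_b$ give

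$$\operatorname{Var}\Big(\frac{Z_a}{m_a}-\frac{Z_b}{m_b}\Big)\lesssim\sum_{a\le j<b}\frac{\gamma_j^2}{m_a^2}+\frac{(m_a-m_b)^2}{m_a^2m_b\omega_b}.\tag{13}$$

By (8), the last term is at most $(m_a-m_b)/(m_b^2\omega_b)\lesssim\ell\varepsilon_b^2$. For the terms of the sum, (7) and (8) give

$$\frac{\gamma_j}{m_a}\le\min\Big(\frac{\varepsilon_a}{\sqrt a},\frac{\varepsilon_b\sqrt b}j\Big).$$

So the terms with $j>bn^{-1/10}$ contribute at most $2\varepsilon_b^2n^{1/10}$.

For $a\le j\le bn^{-1/10}$, the last part of (7) gives $m_a\ge\frac12j\gamma_j\log(b/j)\ge j\gamma_j\ell/20$. With (10) this yields a further bound, which accounts for the logarithm in $r_n$:

$$\frac{\gamma_j}{m_a}\le\frac{20}{j\ell}\le\frac{20\,\varepsilon_b\,\tilde n}{j\sqrt b}.$$

Since $\sum_{j\ge1}\min(1/a,\psi(b)/j^2)\le2\sqrt{\psi(b)/a}$, the variance in (13) is at most

$$C\max(\varepsilon_a,\varepsilon_b)^2\big(n^{1/10}+\sqrt{\psi(b)/a}\,\big).$$

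Taking $\{a,b\}=\{i,\kappa\}$ and using (10) and $\kappa\ge s$ proves (12).

*Step 5: The exponent.* We now choose $p$ so that $\|Z\|_p$ is nearly proportional to $Z_\kappa$. Put $L=\kappa/\omega_\kappa=\varepsilon\sqrt\kappa\,m_\kappa$ and

$$p=1+\frac{m_\kappa}{L\ell^4}=1+\frac1{\varepsilon\sqrt\kappa\,\ell^4}.\tag{14}$$

This number depends only on $\nu$. By (10), $p\le1+n/(s\ell^4)\le n^{2/3}$ and $np\ge\varepsilon^{-2}\ell^{-4}$. Scale $Y$ so that $\|Y\|_p=R\|m\|_p$. We show that

$$\big(E|Y_i^*-m_i|^9\big)^{1/9}\lesssim\sigma_i:=m_i\varepsilon_i\sqrt{\beta_i}=\frac{\sqrt{i\beta_i}}{\omega_i}\qquad(1\le i\le n).\tag{15}$$

By (B), $\operatorname{Var}\theta\lesssim1/(m_\kappa\omega_\kappa)=\varepsilon/\sqrt\kappa\lesssim1/\kappa$. Let $\mathcal G$ be the event that

$$|\theta-1|\le\tfrac12,\qquad|R^p-1|\le\ell^2\sqrt{p/n},\qquad|A_i|\le\ell^2\sqrt{\operatorname{Var}A_i}\ \text{ for all }i.$$

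By (A), $P(\mathcal G^c)\lesssim ne^{-c\ell^2}$. On $\mathcal G$ we have $|R-1|\le2\ell^2/\sqrt{np}\le2\varepsilon\ell^4$.

Put $Z'=Z/\theta$, so that $Z_i'-m_i=m_iA_i/\theta$. From (13), (7) and (8) we obtain

$$\begin{aligned}m_i^2\operatorname{Var}A_i&\lesssim\frac{L^2}i+\frac{L^2\ell^2}{m_\kappa\omega_\kappa}\lesssim\frac{L^2\ell^2}i&&(i<\kappa),\\ m_i^2\operatorname{Var}A_i&\lesssim\frac i{\omega_\kappa^2}+\frac{m_\kappa-m_i}{\omega_i}\lesssim\frac i{\omega_\kappa^2}&&(i>\kappa).\end{aligned}$$

Thus, on $\mathcal G$,

$$|Z_i'-m_i|\lesssim\frac{L\ell^3}{\sqrt i}\quad(i<\kappa),\qquad|Z'_i-m_i|\lesssim\frac{\ell^2\sqrt i}{\omega_\kappa}\quad(i>\kappa).\tag{16}$$

Every point $z$ of the segment from $m$ to $Z'$ is a decreasing vector with $z_\kappa=m_\kappa$. Hence $\|z\|_p^p\ge\kappa m_\kappa^p$, and

$$0\le\partial_i\log\|z\|_p\le\frac{(z_i/m_\kappa)^{p-1}}{\kappa m_\kappa}\le\frac1{\kappa m_\kappa}\exp\Big(\frac{z_i-m_\kappa}{L\ell^4}\Big).\tag{17}$$

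By (8) and (16), the exponential is bounded by a constant on $\mathcal G$.

It is much smaller for $i\ge i_1=\lceil\kappa\ell^{12}\rceil$. Suppose that $i_1\le n$. For $j\ge\kappa$, the choice of $\kappa$ and (7) give $\gamma_j/m_j\ge\varepsilon/(2\sqrt j)$. Therefore $m_{i_1}\le m_\kappa\exp(-\varepsilon(\sqrt{i_1}-\sqrt\kappa))$. Since $\varepsilon\sqrt{i_1}\le8$,

$$m_\kappa-m_{i_1}\ge c\,m_\kappa\varepsilon\sqrt{i_1}=c\sqrt{\kappa i_1}/\omega_\kappa\ge cL\ell^6.$$

By (16), $|Z'_{i_1}-m_{i_1}|$ is at most $C\ell^2/\sqrt\kappa$ times this difference, and that factor tends to zero. As $z$ is decreasing, the exponential in (17) is at most $e^{-c\ell^2}$ for all $i\ge i_1$.

Integrating (17) along the segment gives, on $\mathcal G$,

$$\Big|\log\frac{\|Z'\|_p}{\|m\|_p}\Big|\lesssim\frac1{\kappa m_\kappa}\Big(L\ell^3\sqrt\kappa+\frac{\ell^2i_1^{3/2}}{\omega_\kappa}+\frac{\ell^2n^{3/2}e^{-c\ell^2}}{\omega_\kappa}\Big)\lesssim\varepsilon\ell^{20}.$$

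Now $Y^*=R\|m\|_pZ'/\|Z'\|_p$. Therefore $|Y_i^*-m_i|\lesssim m_i|A_i|+m_i\varepsilon\ell^{20}$ on $\mathcal G$. By (12), (A), (10) and $\beta_i\ge n^{1/10}$, both terms obey the bound (15).

Off $\mathcal G$, use $|Y_i^*-m_i|\le(1+R)\|m\|_p$ and $\|m\|_p\le n^3/\omega_n\le n^3\sigma_i$. Since $ER^{18}\lesssim1$, the Cauchy–Schwarz inequality shows that this part is negligible. This proves (15).

*Step 6: The marginal entropies.* Let $u_i=U_i-U_{i-1}$, $u_{n+1}=0$ and $\lambda_k=u_k-u_{k+1}$. Then $\lambda_k\ge0$, and $\lambda_k=0$ for $k<s$. The function $U(t)=\sum_k\lambda_k\min(t,k)$ interpolates the profile $U$, and

$$N(x)=\sum_iu_ix_i^*=\sum_k\lambda_k\sum_{i\le k}x_i^*.$$

Put

$$H(y)=\sum_iP(|Y_i|>y),\qquad M=\int_0^\infty U(H(y))\,dy.$$

Let $V$ be the absolute value of a uniformly chosen coordinate of $Y$. Then $H(V)$ is uniform on $(0,n)$. Concavity of entropy, followed by Gibbs' inequality with the density $U(H(y))/M$, gives

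$$\sum_ih(Y_i)\le n\log2+nh(V)\le n\log(2M)-\int_0^n\log U(t)\,dt.$$

We have $\int_0^s\log U=s\log W_s-s$ and $\int_s^n\log U\ge\sum_{j=s}^{n-1}\log W_j$. Since $W_n\le nW_s$, the whole integral is at least $\sum_j\log W_j-s-\ell$. Combining this with (2), (3) and $\nu\ge N$ yields

$$I(Y)\le n\big(\log M-E\log N(Y)\big)+Cs+I(R;\Theta).\tag{18}$$

Next we compare $M$ with $EN(Y)$. For $k\ge s$,

$$\int_0^\infty\min(H(y),k)\,dy\le km_k+\sum_iE(Y_i^*-m_k)_+=E\sum_{i\le k}Y_i^*+\sum_ia_{ik},$$

where $a_{ik}=E(m_k-Y_i^*)_+$ for $i\le k$ and $a_{ik}=E(Y_i^*-m_k)_+$ for $i>k$. In both cases $a_{ik}\le E(|Y_i^*-m_i|-|m_i-m_k|)_+$. So (15) gives

$$a_{ik}\lesssim\sigma_i\min\Big(1,\frac{\sigma_i}{|m_i-m_k|}\Big)^8.$$

Put $\tau=\omega_k\sigma_k=\sqrt{k\beta_k}$. By (11), $1\le\tau\lesssim k$. We treat three ranges of $i$, using (7) and (11).

- For $k/2\le i\le2k$, we have $\sigma_i\lesssim\sigma_k$ and $|m_i-m_k|\ge|i-k|/(4\omega_k)$. Hence $a_{ik}\lesssim\sigma_k\min(1,\tau/|i-k|)^8$.
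- For $i<k/2$, the ordering of $Y^*$ gives $a_{ik}\le a_{\lceil k/2\rceil,k}\lesssim\sigma_k(\tau/k)^8$.
- For $i>2k$, we have $\sigma_i\le\sigma_k(i/k)^{3/4}$ and $m_k-m_i\ge i/(4\omega_i)$. So $\sigma_i/(m_k-m_i)\le4(\tau/k)(i/k)^{-1/4}$, and $a_{ik}\lesssim\sigma_k(\tau/k)^8(i/k)^{-5/4}$.

Summing over $i$ gives $\sum_ia_{ik}\lesssim\sigma_k\tau=k\beta_k/\omega_k$. By (9), $\sum_{k\ge K}\lambda_k=u_K\le U_K/K\lesssim\omega_K/K$. Splitting $[s,n]$ into dyadic intervals and using (11), we get

$$M-EN(Y)\le\sum_{k\ge s}\lambda_k\sum_ia_{ik}\lesssim\sum_{r\ge0:\,2^rs\le n}\beta_{2^rs}\lesssim s.\tag{19}$$

Finally, let $Q=N(Y)/N(m)$. By (9), (19) and $\log t\le t-1$,

$$\log M-E\log N(Y)\le E(Q-1-\log Q)+Cs/n.\tag{20}$$

From (15), $u_i\lesssim\omega_i/i$ and $\beta_i\lesssim s+\sqrt{\tilde n/i}$, we obtain

$$\big(E|Q-1|^9\big)^{1/9}\lesssim\frac1n\sum_i\sqrt{\beta_i/i}\lesssim\sqrt{s/n}.$$

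For $Q\ge\frac12$, we have $Q-1-\log Q\le2(Q-1)^2$. For $Q<\frac12$, the same expression is at most $|\log Q|$, and this event has probability at most $C(s/n)^{9/2}$. Comparing $N$ and $\|\cdot\|_p$ with the maximum norm shows that $Q/R\in[n^{-2},n^2]$, so $E\log^2Q\lesssim\ell^2$. By the Cauchy–Schwarz inequality, the right-hand side of (20) is therefore at most $Cs/n$. Inserting this into (18) completes the proof. $\square$

**Corollary 2** *Let $n\ge2$.*

1. *Let $\nu$ be a symmetric norm and $p$ the exponent of Theorem 1. If $X$ is $\nu$-spherical and $\nu(X)$ has a continuous c.d.f. $\mathcal F$, then*
$$Y=\mathcal F_p^{-1}\big(\mathcal F(\nu(X))\big)\frac X{\|X\|_p}$$
*satisfies $I(Y)\le Cr_n$.*
2. *Let $X$ have a log-concave density that is invariant under permutations and sign changes. Then, for some $p\in[1,n^{2/3}]$, the output $Y$ of the ordinary radial factorization (1) satisfies $I(Y)\le Cr_n$.*

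*In both cases, $I(Y_1,\dots,Y_k)\le Ckr_n/n$ for all $k\le n$.*

**PROOF.** In the first case, $\|Y\|_p$ has c.d.f. $\mathcal F_p$ and is independent of the direction, so Theorem 1 applies directly.

In the second case, let $f$ be the density. For an even log-concave density, $\nu(x)=(\int_0^\infty f(rx)r^{n-1}dr)^{-1/n}$ is a norm [Ball(1988)]. Here it is symmetric, and polar coordinates show that the direction $\Theta$ of $X$ is $\nu$-uniform. Take the corresponding $p$.

Given $\Theta$, the density of $t=\log\|X\|_p$ is $e^{nt}$ times a nonincreasing function, so it is at most $n$. For a norm of a log-concave vector, $E\|X\|\le C\exp(E\log\|X\|)$ [Latała(1999)]. Thus

$$h(\log\|X\|_p)=h(\|X\|_p)-E\log\|X\|_p\le1+\log E\|X\|_p-E\log\|X\|_p\le C.$$

It follows that $I(\|Y\|_p;\Theta)\le I(\|X\|_p;\Theta)\le C+\log n\lesssim r_n$.

In both cases $Y$ is exchangeable. Subadditivity of entropy over disjoint groups of $k$ coordinates then gives $I(Y)\ge\lfloor n/k\rfloor I(Y_1,\dots,Y_k)$. $\square$

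## 3 Optimality

For integers $1\le b\le a\le n$, consider the symmetric norm

$$\nu_{a,b}(x)=b\|x\|_\infty+\sum_{i\le a}x_i^*.$$

**Theorem 3** *For all sufficiently large $n$ the following holds.*

1. *Let $\nu=\nu_{s^3,s^2}$. Every random vector $Y$ with $\nu$-uniform direction satisfies $I(Y)\ge cr_n$. Moreover, $I(Y_1,\dots,Y_k)\ge ckr_n/n-4$ for all $k\le n$.*
2. *Let $\nu=\nu_{n,n}$. Every $\nu$-spherical $Y$ satisfies $I(Y)\ge c\sqrt n$.*

**PROOF.** We exhibit a random quantity that many disjoint groups of coordinates can each estimate. Let $T_1,\dots,T_G$ be functions of disjoint groups among $Y_1,\dots,Y_k$. Suppose that there are a random variable $T$ and an $\eta>0$ with

$$P(|T_g-T|>\eta)\le\tfrac1{100}\ \text{ for all }g,\qquad\sup_tP(t\le T\le t+6\eta)\le\tfrac1{100}.\tag{21}$$

Consider the event that some $\lceil G/2\rceil$ of the $T_g$ lie within $2\eta$ of one another. By Markov's inequality, it has probability at least $\frac12$. Each $T_g$ falls into a given interval of length $4\eta$ with probability at most $1/50$. So under the product of the laws of the $T_g$, the event has probability at most $2^G50^{1-G/2}$. The chain rule and the data processing inequality give

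$$I(Y_1,\dots,Y_k)\ge I(T_1,\dots,T_G)\ge\tfrac12\log\big(2^{-G}50^{G/2-1}\big)-\log2\ge\frac G2-3.\tag{22}$$

As in Step 3, let $X$ have the direction of $Y$ and density proportional to $e^{-\nu}$, and let $Z=X^*$. The norm $\nu_{a,b}$ is linear in the spacings. As in [Kabluchko et al.(2023)], this gives

$$Z_j-Z_{j+1}=\frac{\xi_j}{b+\min(j,a)}\tag{23}$$

with independent standard exponential $\xi_j$. The ranks of the $|X_i|$ form a uniform permutation, independent of $Z$.

For a fixed group of $q$ coordinates, let $J_1<\dots<J_q$ be their ranks, and put $\varrho=(n+1)/(q+1)\le n/q$. The formulas for sampling without replacement give

$$EJ_t=t\varrho,\qquad\operatorname{Var}J_t=\frac{t(q+1-t)(n+1)(n-q)}{(q+1)^2(q+2)}\le t\varrho^2.$$

*Part 1.* Here $a=s^3\sim n/\ell$ and $b=s^2$. Take $T=\log(Z_1/Z_a)$. By (23) and Chebyshev's inequality, $Z_a/\ell\to1$ and $(Z_1-Z_a)/\ell\to\frac13$ in probability.

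The difference $Z_1-Z_a$ is independent of $Z_a$, is log-concave, and has variance at least $1/(4b)$. By (A), its density is at most $2s$. Given $Z_a$, the density of $T$ is therefore at most $4s\ell$ in the region $Z_1\le2\ell$, whose probability tends to one. So the second condition in (21) holds for large $n$ with $\eta=1/(5000s\ell)$.

Fix a small $\delta>0$ and use groups of size $q=\lceil n/(\delta s)\rceil$, so that $\varrho\le\delta s$. Put $t=\lceil a/\varrho\rceil$, which is at most $q$ for large $n$. For each group define

$$T_g=\log(Z_{J_1}/Z_{J_t}).$$

This is the logarithm of the ratio of the largest to the $t$-th largest absolute value in the group. A gain does not change it, so it is a function of the coordinates of $Y$ in that group.

We have $EJ_1\le\delta s$ and $E|J_t-a|\lesssim\sqrt{a\varrho}\le\sqrt\delta\,s^2$. In particular, $P(J_t<a/2)\to0$. Conditioning on the ranks and using (23) gives

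$$E(Z_1-Z_{J_1})\le\frac{EJ_1}b\le\frac\delta s,\qquad E\big[|Z_{J_t}-Z_a|\,\mathbf 1_{\{J_t\ge a/2\}}\big]\le\frac{2E|J_t-a|}a\lesssim\frac{\sqrt\delta}s.$$

All four order statistics involved exceed $\ell/2$ with probability tending to one. Markov's inequality now gives

$$P(|T_g-T|>\eta)\le\frac{C\sqrt\delta}{\eta s\ell}+o(1).$$

For a sufficiently small absolute constant $\delta$, the first condition in (21) follows. Applying (22) with $G=\lfloor k/q\rfloor$ proves Part 1.

*Part 2.* Here $a=b=n$, so $\nu(X)=\sum_j\xi_j$ and $Z_1=\sum_j\xi_j/(n+j)$. Take

$$T=\log\|Y\|_\infty=\log\nu(Y)+\log\frac{Z_1}{\nu(X)}.$$

The two summands are independent, because $Y$ is $\nu$-spherical. By the central limit theorem, the second one, suitably centered and multiplied by $\sqrt n$, converges to a normal law with variance

$$\int_0^1\Big(\frac1{(1+x)\log2}-1\Big)^2dx>0.$$

Hence the second condition in (21) holds with $\eta=c/\sqrt n$, whatever the law of $\nu(Y)$.

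Use groups of size $q=\lceil\sqrt n/\delta\rceil$, and let $T_g$ be the logarithm of the largest $|Y_i|$ in the group. Then $T-T_g=\log(Z_1/Z_{J_1})$. We have $Z_1\to\log2$ in probability and $E(Z_1-Z_{J_1})\le\varrho/n\le\delta/\sqrt n$. For small $\delta$, the first condition in (21) holds as well, and (22) with $G=\lfloor n/q\rfloor$ proves Part 2. $\square$

## 4 Discussion

A gain control preserves the direction of its input. Corollary 2 and Theorem 3 therefore show that, for large $n$ and $\nu$-spherical densities,

$$c\Big(\frac n{\log n}\Big)^{1/3}\le\ \sup_{\nu\text{ symmetric}}\ \inf_{\text{gains}}\ I(Y)\ \le C\Big(\frac n{\log n}\Big)^{1/3}.$$

The characterization of [Sinz et al.(2009)] explains why $L_p$-normalization removes all redundancy when the contours are $L_p$-spheres. The same family of normalizations is thus rate-optimal over the infinite-dimensional class of all symmetric contours. By Pinsker's inequality, any $o(n^{2/3}(\log n)^{1/3})$ of the outputs in Corollary 2 are asymptotically independent in total variation. By Theorem 3, no gain keeps the multi-information bounded for groups of larger order and all symmetric norms.

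The obvious extension of radial factorization fits the contour norm $\nu$ and then transforms the law of $\nu(X)$. Its output is again $\nu$-spherical. By the second part of Theorem 3, this can leave a redundancy of order $\sqrt n$, even if $\nu$ is known exactly and the new radial law is chosen optimally. The norm that describes the data and the norm that should normalize them can differ. Formula (14) selects the latter by tuning $p$ to the rank $\kappa$, where the estimate tolerates the least relative fluctuation.

There is also a consequence for density estimation. For a log-concave density invariant under permutations and sign changes, the map (1) is one-to-one almost everywhere on the support. So $I(Y)$ is the Kullback–Leibler divergence from a model specified by one exponent and two univariate distributions: the law of $\|X\|_p$ and the common marginal of the outputs. By Corollary 2, this model loses at most $Cn^{-2/3}(\log n)^{-1/3}$ nats per coordinate. The marginal has to be estimated, since it need not belong to the exponential power family.

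Finally, the optimality proved here concerns the worst case and the order of growth, and the constants have not been optimized. We do not claim that an $L_p$-norm gives the best gain for each individual $\nu$. The lower bounds refer to a single scalar gain in the basis in which the norm is symmetric. They do not cover an additional linear filter, or several gains as in [Sinz and Bethge(2010)].

## References

[Ball(1988)] Ball, K., 1988. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. Studia Mathematica 88, 69–84.

[Barthe and Wolff(2021)] Barthe, F., Wolff, P., 2021. Volume properties of high-dimensional Orlicz balls. arXiv:2106.01675.

[Fan(1951)] Fan, K., 1951. Maximum properties and inequalities for the eigenvalues of completely continuous operators. Proceedings of the National Academy of Sciences 37, 760–766.

[Fernández et al.(1995)] Fernández, C., Osiewalski, J., Steel, M., 1995. Modeling and inference with $v$-spherical distributions. Journal of the American Statistical Association 90, 1331–1340.

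[Goodman and Kotz(1973)] Goodman, I., Kotz, S., 1973. Multivariate $\theta$-generalized normal distributions. Journal of Multivariate Analysis 3, 204–219.

[Johnston and Prochno(2020)] Johnston, S. G. G., Prochno, J., 2020. A Maxwell principle for generalized Orlicz balls. arXiv:2012.11568.

[Kabluchko et al.(2023)] Kabluchko, Z., Prochno, J., Sonnleitner, M., 2023. A probabilistic approach to Lorentz balls. arXiv:2303.04728.

[Kac(1939)] Kac, M., 1939. On a characterization of the normal distribution. American Journal of Mathematics 61, 726–728.

[Klartag(2013)] Klartag, B., 2013. Poincaré inequalities and moment maps. Annales de la Faculté des Sciences de Toulouse 22, 1–41. arXiv:1104.2791.

[Lacker et al.(2022)] Lacker, D., Mukherjee, S., Yeung, L. C., 2022. Mean field approximations via log-concavity. arXiv:2206.01260.

[Latała(1999)] Latała, R., 1999. On the equivalence between geometric and arithmetic means for log-concave measures. In: Convex Geometric Analysis, MSRI Publications 34, 123–127.

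[Lovász and Vempala(2007)] Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms 30, 307–358.

[Lozanovskii(1969)] Lozanovskii, G. Ya., 1969. On some Banach lattices. Siberian Mathematical Journal 10, 419–431.

[Lyu and Simoncelli(2009)] Lyu, S., Simoncelli, E. P., 2009. Nonlinear extraction of independent components of natural images using radial Gaussianization. Neural Computation 21, 1485–1519.

[Prékopa(1973)] Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) 34, 335–343.

[Rachev and Rüschendorf(1991)] Rachev, S. T., Rüschendorf, L., 1991. Approximate independence of distributions on spheres and their stability properties. Annals of Probability 19, 1311–1337.

[Sinz and Bethge(2009)] Sinz, F., Bethge, M., 2009. The conjoint effect of divisive normalization and orientation selectivity on redundancy reduction. Advances in Neural Information Processing Systems 21.

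[Sinz and Bethge(2010)] Sinz, F., Bethge, M., 2010. $L_p$-nested symmetric distributions. Journal of Machine Learning Research 11, 3409–3451.

[Sinz et al.(2009)] Sinz, F., Gerwinn, S., Bethge, M., 2009. Characterization of the $p$-generalized normal distribution. Journal of Multivariate Analysis 100, 817–820.
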